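\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\overline{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal consumption and hedging with indivisible shares:\\
homogenization and integer resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} An investor with exponential utility consumes, owes a bounded continuous European claim, and can hold the $m$ stocks of a Black--Scholes market only in multiples of a lot size $\eps$. We find the limit of the indifference price when $\eps\to0$ and the risk aversion $\gamma$ satisfies $\gamma\eps^2\to\lambda$. It is the Black--Scholes price for $\lambda=0$ and the cost of the cheapest static superhedge for $\lambda=\infty$. In between, it is given by the unique bounded viscosity solution of a fully nonlinear equation whose operator has an arithmetic structure. At positive stock prices, the operator is continuous at every Hessian that annihilates no non-zero integer vector, and it jumps at all sufficiently small multiples of every semidefinite Hessian that does.

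\section{Introduction}

Consider an investor who owes $g(S_T)$ at time $T$, consumes at a rate $c_t$ and trades continuously in $m$ stocks with prices $S_t$. The aim is to maximize
$$
\mathbb{E}\left[-\int_0^T \alpha e^{-\beta t}e^{-\gamma c_t}dt-e^{-\beta T}e^{-\gamma(X_T-g(S_T))}\right],
$$
where $X_T$ is final wealth. Extending Hu et al. \cite{HIM}, Cheridito and Hu \cite{CH} solved this problem under investment constraints that may be both random and non-convex. Both features are needed to express the fact that shares come in lots, since the amount held in stock $i$ must then lie in $\eps S^i_t\Z$. For this constraint the driver of their BSDE contains the squared distance to a random lattice. This term has size $\gamma\eps^2$ and oscillates on the scale $\eps$ in the variable $Z$. We ask what remains of it when the lots become small.

One might expect it to be replaced by its average, as rounding errors usually are. We show that this is not so. For a Black--Scholes market with any number of correlated stocks, a bounded continuous payoff and $\gamma\eps^2\to\lambda\in(0,\infty)$, prices and optimal holdings converge, and the limit solves an equation that is nonlinear in the Hessian $A$ of the price. The cost of rounding depends on the size, the sign and the arithmetic of $A$. For large invertible $A$ it is given by the mean square rounding error. For small positive definite $A$ it is given by the worst error, which is the covering radius of the lattice, and for small negative definite $A$ it vanishes. The operator can jump only at {\em resonant} matrices, those with $Ak=0$ for some $k\in\Z^m\setminus\{0\}$. With two stocks, the jump at small negative matrices of rank one depends on their direction like Thomae's function. The resonances also force the price to become concave when $\gamma\eps^2\to\infty$.

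Integer constraints were studied in discrete time by Gerhold and Kr\"uhner \cite{GK}, who treat arbitrage and superhedging and relate quadratic hedging to the closest vector problem. The idea of letting risk aversion grow as a friction vanishes is due to Barles and Soner \cite{BS}, who obtained a nonlinear Black--Scholes equation from proportional transaction costs. See Anthropelos et al. \cite{ARS} for its interpretation in terms of large positions, and Cohen and Dolinsky \cite{CD} and Dolinsky and Zhang \cite{DZ} for discrete trading dates. We know of no published limit of this kind for lot sizes.

Our problem amounts to homogenizing a semilinear equation that is periodic in $Dv/\eps$. The closest work we know is by Cesaroni et al. \cite{CDN}. There the equation is periodic in $v/\eps$, the effective operator is discontinuous in the gradient, and the limit is fully characterized in dimension one. We use the perturbed test functions of Evans \cite{E} and the relaxed limits of Barles and Perthame \cite{BP}. Uniqueness in every dimension comes from a strictly concave penalty and a second doubling of variables in the cell problem. Our analysis of singular Hessians borrows from almost periodic homogenization (Ishii \cite{I}) and from the non-resonance condition of Arisawa and Lions \cite{AL}. A similar contrast between rational and irrational directions was found for boundary layers by Feldman and Kim \cite{FK}.

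Section \ref{sec:model} describes the model and reduces it to a PDE. Section \ref{sec:op} constructs the effective operator and studies its jumps. Section \ref{sec:lim} proves the limit theorems, and Section \ref{sec:con} comments on the assumptions and on what is left open.

\section{The model}
\label{sec:model}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. The interest rate $r\ge0$ is constant, and $m\le n$ stock prices follow
$$
dS_t=\diag(S_t)(\mu\,dt+\sigma\,dW_t),\qquad S_0\in O:=(0,\infty)^m,
$$
for a constant vector $\mu$ and a constant $m\times n$ matrix $\sigma$ of rank $m$. Vectors are columns and their components carry upper indices. Set
$$
\theta=\sigma^T(\sigma\sigma^T)^{-1}(\mu-r1),\quad \Sigma(s)=\diag(s)\sigma,\quad a(s)=\Sigma(s)\Sigma(s)^T,\quad \|z\|_s=|\Sigma(s)^Tz|.
$$
\hspace*{7mm}{\bf Standing assumption} \quad The payoff $g$ is bounded and continuous on $\cO=[0,\infty)^m$.\\[3mm]
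Fix $\alpha>0$ and $\beta\in\R$. We write $C$ for constants that depend only on $T,r,\mu,\sigma,\alpha,\beta$. The standard $L^p$ and Schauder estimates for linear equations \cite{GT,LSU} will be used freely.

A strategy consists of a real predictable consumption rate $c$ and a predictable vector $N$ of share holdings with values in $\eps\Z^m$. It generates the wealth
$$
dX_t=(rX_t-c_t)dt+N_t^T\Sigma(S_t)(dW_t+\theta\,dt),\qquad X_0=x.
$$
Define $h$ by $1/h(t)=e^{-r(T-t)}+\int_t^Te^{-r(u-t)}du$, so that $h'=h(h-r)$ and $h(T)=1$. As in \cite{CH}, a strategy is admissible if $\int_0^T(|c_t|+\|N_t\|_{S_t}^2)dt<\infty$ a.s., $e^{-\gamma hX}$ is of class (D) and $\mathbb{E}\int_0^Te^{-\gamma c_t}dt<\infty$. The {\bf indifference price} $\Pi^{\eps,\gamma}$ is the number for which the optimal value with initial wealth $x+\Pi^{\eps,\gamma}$ and liability $g$ equals the one with wealth $x$ and no liability.

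The set of processes $N^T\Sigma(S)$ contains $0$, is closed under a.e. limits and is stable under pasting along predictable sets. So Theorem 3.1 of \cite{CH} applies and says the following. With $b_0=|\theta|^2/2+h(\log(h/\alpha)-1)+\beta$, the BSDE
\begin{equation}\label{bsde}
dY=\Big(\frac\gamma2\min_{k\in\eps\Z^m}\Big|Z+\frac\theta\gamma-h\Sigma(S)^Tk\Big|^2-Z\cdot\theta+hY-\frac{b_0}\gamma\Big)dt-Z\cdot dW,\quad Y_T=-g(S_T),
\end{equation}
has a unique solution with $Y$ bounded and $Z$ square-integrable. The optimal value is $-\exp(-\gamma(h(0)x+Y_0))$. Optimal strategies exist, and they are those for which $N$ attains the minimum in \eqref{bsde} and $c=hX+Y-\gamma^{-1}\log(h/\alpha)$ a.e.

For $s\in O$, the rounding error is measured by
$$
d(s,z)=\min_{k\in\Z^m}\|z-k\|_s .
$$
A stock with a very low price is almost divisible. So for $s\in\cO$ we let $d(s,z)$ be the minimum of $|\sigma^Ty|$ over the set of $y\in\R^m$ such that $y^i\in s^i(z^i+\Z)$ whenever $s^i>0$. This set depends continuously on $(s,z)$ in the sense of Kuratowski, and $|\sigma^T\cdot|$ is a norm. Hence $d$ is continuous on $\cO\times\T^m$, where $\T^m=\R^m/\Z^m$. It does not depend on $z^i$ if $s^i=0$, and
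\begin{equation}\label{dlip}
d(s,z)\le C|s|,\qquad |d(s,z)-d(s,z')|\le\|z-z'\|_s .
\end{equation}
For $s\in O$, define $\zeta(s)$ by $\Sigma(s)^T\zeta(s)=\theta$, and put
$$
F(t,s,q)=\frac{\gamma\eps^2h(t)}2\,d^2\Big(s,\frac q\eps+\frac{\zeta(s)}{\gamma\eps h(t)}\Big).
$$
With $D$ denoting derivatives in space, consider the equation
\begin{equation}\label{pde}
\partial_tv+rs\cdot Dv-rv+\tfrac12\tr(a(s)D^2v)+F(t,s,Dv)=0,\qquad v(T,\cdot)=g.
\end{equation}
The Black--Scholes price $v^{BS}$ corresponds to $F=0$ and is continuous on $[0,T]\times\cO$.

\begin{proposition}\label{prop}
Equation \eqref{pde} has a unique bounded solution $v=v^{\eps,\gamma}$ in $C^{1,2}([0,T)\times O)\cap C([0,T]\times O)$. It satisfies
\begin{align}
&v^{BS}\le v\le v^{BS}+C\gamma\eps^2(T-t)|s|^2,\label{bs}\\
&v\le be^{-r(T-t)}+q\cdot s+C/\gamma\quad\mbox{if $q\in\eps\Z^m$ and $b+q\cdot s\ge g$ on $\cO$.}\label{static}
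\end{align}
If $v_{(0)}$ is the solution for the payoff $0$, then $\Pi^{\eps,\gamma}=v(0,S_0)-v_{(0)}(0,S_0)$ and $0\le v_{(0)}\le C\min\{1/\gamma,\gamma\eps^2|s|^2\}$. Every optimal strategy satisfies a.e.
\begin{equation}\label{strat}
\|N_t-Dv(t,S_t)\|_{S_t}\le C(\eps|S_t|+1/\gamma),\qquad |c_t-h(t)(X_t-v(t,S_t))|\le C/\gamma.
\end{equation}
\end{proposition}

\begin{proof}
In the variables $\log s^i$, the linear part of \eqref{pde} is uniformly parabolic with constant coefficients. The truncation $F\wedge j$ is bounded, locally Lipschitz, and uniformly Lipschitz in the gradient with respect to these variables. So Picard iteration in Duhamel's formula gives a bounded solution of the truncated equation, which is classical by interior estimates. Since $0\le F\le C\gamma\eps^2|s|^2$, Duhamel's formula shows that it satisfies \eqref{bs}.

For $q\in\eps\Z^m$ one has $F(t,s,q)\le|\theta|^2/(2\gamma h(t))$. Therefore $be^{-r(T-t)}+q\cdot s+C(T-t)/\gamma$ is a supersolution. It is bounded below if $b+q\cdot s\ge g$ on $\cO$, and the maximum principle gives \eqref{static}. In particular, the truncated solutions are bounded uniformly in $j$. By interior estimates a subsequence converges to a solution $v$ of \eqref{pde}, whose terminal condition follows from \eqref{bs}.

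Now let $v$ be any bounded solution, and let $y'=hy-b_0/\gamma$, $y(T)=0$, so that $|y|\le C/\gamma$. Set
$$
Y_t=y(t)-h(t)v(t,S_t),\qquad Z_t=h(t)\Sigma(S_t)^TDv(t,S_t).
$$
It\^o's formula and $h'=h(h-r)$ give $dY=(hF-Z\cdot\theta+hY-b_0/\gamma)dt-Z\cdot dW$ on $[0,T)$, which is \eqref{bsde}. As $Y$ is bounded and $F\le C\gamma\eps^2|S|^2$, It\^o's formula for $Y^2$ shows that $\mathbb{E}\int_0^T|Z_t|^2dt<\infty$. So $(Y,Z)$ is the solution of \eqref{bsde}. This yields the uniqueness of $v$, the formula for $\Pi^{\eps,\gamma}$ and \eqref{strat}. The bounds on $v_{(0)}$ are \eqref{bs} and \eqref{static} for $g=0$.
\end{proof}

\section{The effective operator}
\label{sec:op}

\subsection{The cell problem}

Let $\Sy$ be the space of symmetric $m\times m$ matrices. We write $A<B$ if $B-A$ is positive definite, and denote by $\Sy^*$ the dense set of matrices whose principal minors are all non-zero. A function $U\in C^2(\R^m)$ is of {\bf type} $A$ if $U(\xi)-\frac12\xi^TA\xi$ has at most linear growth.

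On the scale $\eps$, solutions of \eqref{pde} should look like $\eps^2U(s/\eps)$. This leads us to define, for $\ell>0$ and $s\in\cO$,
$$
G_{\ell,s}[U]=\tfrac12\tr(a(s)D^2U)+\tfrac\ell2d^2(s,DU).
$$
If $U(\xi)=\frac12\xi^TB\xi+\omega(B\xi)$ with $\omega\in C^2(\T^m)$, then $G_{\ell,s}[U](\xi)={\cal C}_B[\omega](B\xi)$, where
$$
{\cal C}_B[\omega](z)=\tfrac12\tr\big(a(s)(B+BD^2\omega(z)B)\big)+\tfrac\ell2d^2\big(s,z+BD\omega(z)\big).
$$
For such $U$, the function $G_{\ell,s}[U]$ depends continuously on $(\ell,s)$ in the supremum norm.

\begin{lemma}\label{cell}
For $\ell>0$, $s\in\cO$ and $B\in\Sy^*$, there is a unique number $H=H(\ell,s,B)$ such that ${\cal C}_B[\omega]=H$ for some $\omega\in C^2(\T^m)$. Every $\omega'\in C^2(\T^m)$ satisfies $\min{\cal C}_B[\omega']\le H\le\max{\cal C}_B[\omega']$.
\end{lemma}

\begin{proof}
Let $I=\{i:s^i>0\}$. If $I$ is empty, take $\omega=0$ and $H=0$. Otherwise we look for $\omega$ depending only on $(z^i)_{i\in I}$. Then ${\cal C}_B[\omega]$ depends only on these variables. Its second order part is $L\omega=\frac12\tr(B_Ia_IB_ID_I^2\omega)$, where $B_I$ and $a_I$ are the principal submatrices of $B$ and $a(s)$. Both are invertible, so $L$ is elliptic.

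Given $\omega\in C^1(\T^I)$, put $\psi=\frac\ell2d^2(s,z+BD\omega)$ and let $\tilde\omega$ be the solution with mean zero of $L\tilde\omega=\int\psi-\psi$. Since $\psi$ is bounded independently of $\omega$, the $W^{2,p}$ estimates show that $\omega\mapsto\tilde\omega$ is continuous on $C^1(\T^I)$ and has relatively compact range. By Schauder's theorem it has a fixed point $\omega$. The corresponding $\psi$ is H\"older continuous. So $\omega\in C^2$, and ${\cal C}_B[\omega]$ is constant.

One has $H\le{\cal C}_B[\omega']$ at a maximum point of $\omega-\omega'$ and the opposite inequality at a minimum point. This proves the last claim and the uniqueness of $H$.
\end{proof}

We call $U(\xi)=\frac12\xi^TB\xi+\omega(B\xi)$ a {\bf corrector} for $(\ell,s,B)$. For arbitrary $A\in\Sy$, set
$$
H^+(\ell,s,A)=\inf_{B\in\Sy^*,\,B>A}H(\ell,s,B),\qquad H^-(\ell,s,A)=\sup_{B\in\Sy^*,\,B<A}H(\ell,s,B).
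$$
We drop $\ell$ and $s$ from the notation when they are fixed.

\begin{lemma}\label{basic}
\begin{itemize}
\item[{\rm (i)}] $\min{\cal C}_A[\omega]\le H^-(A)\le H^+(A)\le\max{\cal C}_A[\omega]$ for all $\omega\in C^2(\T^m)$.
\item[{\rm (ii)}] If $U$ is of type $A$, then $H^+(A)\ge\inf G[U]$ and $H^-(A)\le\sup G[U]$.
\item[{\rm (iii)}] $H^+$ and $H^-$ are non-decreasing in $A$, and $H^+(A)\le H^-(A')$ if $A<A'$.
\item[{\rm (iv)}] $H^+$ is upper and $H^-$ is lower semicontinuous on $(0,\infty)\times\cO\times\Sy$.
\end{itemize}
\end{lemma}

\begin{proof}
If $U$ and $U'$ have types $A<A'$, then $U-U'$ attains its maximum, and there $G[U]\le G[U']$. Taking one of the two functions to be a corrector gives (ii). Taking both to be correctors gives $H^-\le H^+$. The rest of (i) follows by letting $B\to A$ in Lemma \ref{cell}, and (iii) is immediate from the definitions and the density of $\Sy^*$.

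For (iv), let $U$ be a corrector for $(\ell,s,B)$ with $B>A$. If $(\ell',s',A')\to(\ell,s,A)$, then eventually
$$
H^+(\ell',s',A')\le H^-(\ell',s',B)\le\sup G_{\ell',s'}[U]\to H(\ell,s,B).
$$
Now take the infimum over $B$. The proof for $H^-$ is symmetric.
\end{proof}

\subsection{Resonances}

In this subsection we fix $\ell>0$ and $s\in O$, and write $a=a(s)$,
$$
\tau(A)=\tfrac12\tr(aA),\qquad \rho(A)=\sup_{z\in\R^m}\ \inf_{\xi\in\R^m}d(s,z+A\xi),\qquad R=\rho(0)=\max_zd(s,z).
$$
Thus $\tau(A)$ is the Black--Scholes term, while $R$ and $\rho(A)$ are the covering radii of $\Z^m$ and $\Z^m+A\R^m$ in the norm $\|\cdot\|_s$. Call $A$ {\bf resonant} if $Ak=0$ for some $k\in\Z^m\setminus\{0\}$. By Kronecker's theorem,
\begin{equation}\label{kron}
\overline{\Z^m+A\R^m}=\{z:k\cdot z\in\Z\mbox{ for all }k\in\Z^m\cap\ker A\}.
\end{equation}
So $A$ is resonant if and only if $\rho(A)>0$.

\begin{theorem}\label{res}
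For $\ell>0$, $s\in O$ and $A\in\Sy$, the following hold.
\begin{itemize}
\item[{\rm (a)}] $H^+(A)-H^-(A)\le\ell R\rho(A)$. In particular, $H^+$ and $H^-$ agree and are continuous at every non-resonant matrix, whether or not it is invertible.
\item[{\rm (b)}] If $A\le0$, then $H^-(A)$ and $H^+(A)-\frac\ell2\rho(A)^2$ lie in $[\tau(A),0]$.
\item[{\rm (c)}] If $A\ge0$, then $H^+(A)-\frac\ell2R^2$ lies in $[0,\tau(A)]$.
\item[{\rm (d)}] If $A$ is semidefinite and resonant, then $H^+(\kappa A)>H^-(\kappa A)$ for all sufficiently small $\kappa>0$.
\item[{\rm (e)}] If $A$ is not resonant, then $H^\pm(\kappa A)-\tau(\kappa A)\to\frac\ell2\int_{\T^m}d^2(s,z)dz$ as $\kappa\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $f=\frac\ell2d^2(s,\cdot)$ is $\ell R$-Lipschitz for $\|\cdot\|_s$. Lemma \ref{basic}(i) with $\omega=0$ gives
\begin{equation}\label{crude}
\tau(A)\le H^-(A)\le H^+(A)\le\tau(A)+\tfrac\ell2R^2.
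\end{equation}
Lemma \ref{basic}(ii) with $U=\frac12\xi^TA\xi+p\cdot\xi$ gives, for all $p\in\R^m$,
\begin{equation}\label{leaf}
H^+(A)\ge\tau(A)+\inf_\xi f(p+A\xi),\qquad H^-(A)\le\tau(A)+\sup_\xi f(p+A\xi).
\end{equation}

(a) For $\delta>0$ and $p\in\R^m$, consider
\begin{equation}\label{disc}
\delta w=\tfrac12\tr(aD^2w)+f(p+A\xi+Dw)\quad\mbox{on }\R^m.
\end{equation}
Since $a>0$ and $f$ is bounded and Lipschitz, the comparison principle holds for bounded sub- and supersolutions. Solving on large balls and passing to the limit, one obtains a unique bounded solution $w_p$. For fixed $\delta$ it is bounded in $C^{2,1/2}(\R^m)$, uniformly in $p$. By comparison,
$$
0\le\delta w_p\le\max f,\qquad |\delta w_p-\delta w_{p'}|\le\ell R\|p-p'\|_s.
$$
By uniqueness, $\omega_\delta(p):=w_p(0)$ is $\Z^m$-periodic and $w_p(\xi)=\omega_\delta(p+A\xi)$. Along a sequence $\delta\to0$, the functions $\delta\omega_\delta$ converge uniformly to an $\ell R$-Lipschitz function $\bar f$.

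By \eqref{disc}, $|\tr(aD^2(\delta w_p))|\le2\delta\max f$. So $\xi\mapsto\bar f(p+A\xi)$ is a bounded distributional solution of $\tr(aD^2u)=0$, and it is constant by Liouville's theorem. Hence $\bar f$ is invariant under $\Z^m+A\R^m$, which implies
\begin{equation}\label{osc}
\max\bar f-\min\bar f\le\ell R\rho(A).
\end{equation}

For fixed $\delta$, the periodic maps $p\mapsto Dw_p(0)$ and $p\mapsto D^2w_p(0)$ are continuous, because $p\mapsto w_p$ is continuous in the supremum norm and bounded in $C^{2,1/2}$. If $\omega$ is a mollification of $\omega_\delta$, then $AD\omega$ and $AD^2\omega A$ are the mollifications of these two maps. By \eqref{disc} at $\xi=0$, the function ${\cal C}_A[\omega]$ therefore tends uniformly to $\tau(A)+\delta\omega_\delta$ as the mollifier shrinks. Applying Lemma \ref{basic}(i) and letting $\delta\to0$, we obtain
\begin{equation}\label{fbar}
\tau(A)+\min\bar f\le H^-(A)\le H^+(A)\le\tau(A)+\max\bar f .
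\end{equation}
Together with \eqref{osc}, this proves the inequality in (a). Continuity at non-resonant matrices follows from Lemma \ref{basic}(iv).

(b) By monotonicity and \eqref{leaf}, $H^-(A)\le H^-(0)\le f(0)=0$. The two lower bounds follow from \eqref{crude} and \eqref{leaf}. It remains to show that $H^+(A)\le\frac\ell2\rho(A)^2$. The function $u=\frac12\xi^TA\xi+w_p$ is bounded above, and \eqref{disc} reads
$$
\tau(A)+\delta w_p=\tfrac12\tr(aD^2u)+f(p+Du).
$$
Evaluate this at a maximum point of $u-\eta\sqrt{1+|\xi|^2}$ and let $\eta\downarrow0$. This gives $\tau(A)+\inf\delta w_p\le f(p)$, and so $\tau(A)+\bar f(p)\le f(p)$ for all $p$. By the invariance of $\bar f$,
$$
\tau(A)+\bar f(p)\le\inf_\xi f(p+A\xi)\le\tfrac\ell2\rho(A)^2,
$$
and \eqref{fbar} completes the argument.

(c) By \eqref{leaf}, $H^+(A)\ge H^+(0)\ge\max f$. The upper bound is in \eqref{crude}.

(d) For $A\le0$ this follows from (b), since $\rho(\kappa A)=\rho(A)>0$. Let $A\ge0$ and $Ak=0$ with $k\in\Z^m\setminus\{0\}$. On the Voronoi cell of $0$, which is a polytope, $f$ is strictly convex. So $f$ has only finitely many maximum points in $\T^m$. Choose $p$ such that the compact set $\{z\in\T^m:k\cdot(z-p)\in\Z\}$ contains none of them. Then $\sup_\xi f(p+A\xi)<\frac\ell2R^2$, and the claim follows from (c) and \eqref{leaf}.

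(e) Let $f_\eta$ be a trigonometric polynomial with the same mean as $f$ and $|f-f_\eta|\le\eta$. Since $k^TAaAk>0$ for all $k\in\Z^m\setminus\{0\}$, some trigonometric polynomial $\omega$ solves $\frac12\tr(aAD^2\omega A)=\int f-f_\eta$. Then
$$
{\cal C}_{\kappa A}[\omega/\kappa^2](z)=\tau(\kappa A)+\int f-f_\eta(z)+f(z+AD\omega(z)/\kappa).
$$
Apply Lemma \ref{basic}(i), let $\kappa\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{example}
Let $m=2$ and $A=-bb^T$ with $b\ne0$. If $b$ has irrational slope, the operator is continuous at $\kappa A$ for all $\kappa>0$. If $b$ is orthogonal to an integer vector $k$ with coprime entries, then \eqref{kron} gives $\rho(A)=\frac12(k^Ta^{-1}k)^{-1/2}$, and by {\rm (b)},
$$
\lim_{\kappa\downarrow0}\big(H^+(\kappa A)-H^-(\kappa A)\big)=\frac{\ell}{8\,k^Ta^{-1}k}.
$$
\end{example}

\begin{example}\label{one}
Let $m=1$, and write $\langle z\rangle$ for the distance from $z$ to $\Z$. For $\Gamma\ne0$ there is a unique $q=\Psi_\ell(\Gamma)$ outside $[0,\ell/4]$ such that
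$$
\frac1\Gamma=\int_{-1/2}^{1/2}\frac{dz}{q-\ell z^2}.
$$
Every solution of
\begin{equation}\label{ode}
u''+\ell\langle u'\rangle^2=\Psi_\ell(\Gamma)
\end{equation}
satisfies $u'(\xi+1/\Gamma)=u'(\xi)+1$ and is therefore of type $\Gamma$. By Lemma \ref{basic}{\rm (ii)} and Theorem \ref{res}{\rm (a)}, $H^\pm(\ell,s,\Gamma)=\frac12|\sigma|^2s^2\Psi_\ell(\Gamma)$. The surcharge $\Psi_\ell(\Gamma)-\Gamma$ tends to the average $\ell/12$ as $|\Gamma|\to\infty$, to $\ell/4$ as $\Gamma\downarrow0$, and to $0$ as $\Gamma\uparrow0$. Extending the integral to $\R$ shows that
\begin{equation}\label{quad}
-\pi^2\Gamma^2/\ell\le\Psi_\ell(\Gamma)<0\quad\mbox{for }\Gamma<0.
\end{equation}
\end{example}

\section{Small lots}
\label{sec:lim}

We now take sequences $\eps_j\to0$ and $\gamma_j$ with $\gamma_j\eps_j^2\to\lambda\in[0,\infty]$, and write $v_j=v^{\eps_j,\gamma_j}$ and $\Pi_j=\Pi^{\eps_j,\gamma_j}$.

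\subsection{The critical regime}

For $0<\lambda<\infty$, the limit equation is
\begin{equation}\label{lim}
\partial_tv+rs\cdot Dv-rv+H(\lambda h(t),s,D^2v)=0\quad\mbox{on }[0,T)\times\cO.
\end{equation}

\begin{definition}
An upper semicontinuous function $u$ on $[0,T]\times\cO$ is a subsolution of \eqref{lim} if
$$
\partial_t\phi+rs\cdot D\phi-ru+H^+(\lambda h(t),s,D^2\phi)\ge0\quad\mbox{at }(t,s)
$$
whenever $\phi\in C^2(\R^{1+m})$ and $u-\phi$ has a local maximum at $(t,s)$ relative to $[0,T)\times\cO$. Supersolutions are defined with lower semicontinuity, local minima, $H^-$ and the reverse inequality. A viscosity solution is both a sub- and a supersolution.
\end{definition}

\begin{lemma}\label{comp}
If $u$ is a bounded subsolution, $v$ a bounded supersolution and $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\sum_i\log(1+s^i)$ is non-negative on $\cO$, tends to infinity with $|s|$, and satisfies $s\cdot D\psi\le m$ and $D^2\psi<0$. Put $\chi=\delta(\psi(s)+(rm+1)(T-t))$. If the claim fails, then $\max(u-v-2\chi)>0$ for some $\delta>0$. For $j\in\mathbb{N}$, let $(t,s,t',s')$ maximize
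$$
(u-\chi)(t,s)-(v+\chi)(t',s')-\tfrac j2\big(|t-t'|^2+|s-s'|^2\big).
$$
These points stay in a compact set and satisfy $u(t,s)>v(t',s')$. By Lemma 3.1 of \cite{CIL}, $j(|t-t'|^2+|s-s'|^2)\to0$ and the limit points maximize $u-v-2\chi$. So $t,t'<T$ for large $j$. Write $\ell=\lambda h(t)$ and $\ell'=\lambda h(t')$.

We apply the theorem on sums \cite[Theorem 3.2]{CIL} on the locally compact set $[0,T)\times\cO$ and keep the spatial blocks of the resulting matrices. By Lemma \ref{basic}(iv), the viscosity inequalities extend to the closures of the semijets. We obtain $M,M'\in\Sy$ such that
\begin{equation}\label{ishii}
\xi^TM\xi-\xi'^TM'\xi'\le3j|\xi-\xi'|^2\quad\mbox{for all }\xi,\xi'\in\R^m
\end{equation}
and, with $b=j(t-t')$ and $q=j(s-s')$,
\begin{align*}
b-\delta(rm+1)+rs\cdot(q+\delta D\psi(s))-ru(t,s)+H^+(\ell,s,M+\delta D^2\psi(s))&\ge0,\\
b+\delta(rm+1)+rs'\cdot(q-\delta D\psi(s'))-rv(t',s')+H^-(\ell',s',M'-\delta D^2\psi(s'))&\le0.
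\end{align*}
Because $D^2\psi<0$, there are $B,B'\in\Sy^*$ with
$$
M+\delta D^2\psi(s)<B<M,\qquad M'<B'<M'-\delta D^2\psi(s').
$$
Subtracting the two inequalities gives
\begin{equation}\label{contra}
2\delta\le rj|s-s'|^2+H(\ell,s,B)-H(\ell',s',B').
\end{equation}

Let $U$ and $U'$ be correctors for $(\ell,s,B)$ and $(\ell',s',B')$. By \eqref{ishii}, the function
$$
U(\xi)-U'(\xi')-\tfrac{3j}2|\xi-\xi'|^2
$$
is a negative definite quadratic form plus a bounded function. So it has a maximum point $(\xi,\xi')$. There $DU(\xi)=DU'(\xi')$, and \eqref{ishii} holds with $D^2U(\xi)$ and $D^2U'(\xi')$ in place of $M$ and $M'$. Apply this inequality to corresponding columns of $\Sigma(s)$ and $\Sigma(s')$ and sum. It follows that
$$
H(\ell,s,B)-H(\ell',s',B')\le Cj|s-s'|^2+\tfrac12\max_z|\ell d^2(s,z)-\ell'd^2(s',z)|.
$$
The right side tends to $0$ as $j\to\infty$, which contradicts \eqref{contra}.
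\end{proof}

\begin{theorem}\label{main}
Let $0<\lambda<\infty$. Then \eqref{lim} has a unique bounded viscosity solution $v^\lambda$ with $v^\lambda(T,\cdot)=g$. One has $v_j\to v^\lambda$ uniformly on bounded subsets of $[0,T]\times O$ and $Dv_j\to Dv^\lambda$ locally uniformly on $[0,T)\times O$. In particular,
$$
\Pi_j\to v^\lambda(0,S_0),
$$
and any optimal holdings converge to $Dv^\lambda(t,S_t)$, $dt\otimes\mathbb{P}$-a.e.
\end{theorem}

\begin{proof}
Note that $\gamma_j\eps_j\to\infty$. By \eqref{bs} and \eqref{static}, the $v_j$ are uniformly bounded. For $(t,s)\in[0,T]\times\cO$, let $\overline v(t,s)$ and $\underline v(t,s)$ be the upper and lower limits of $v_j(t',s')$ as $j\to\infty$ and $(t',s')\to(t,s)$ with $s'\in O$. By \eqref{bs}, both equal $g$ at time $T$.

We show that $\overline v$ is a subsolution. Let $\overline v-\phi$ have a local maximum at $(t_0,s_0)\in[0,T)\times\cO$. Put $b=\partial_t\phi(t_0,s_0)$, $q=D\phi(t_0,s_0)$ and $\ell=\lambda h(t_0)$, and choose $B\in\Sy^*$ with $B>D^2\phi(t_0,s_0)$. Replace $\phi$ by
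$$
\phi(t,s)=b(t-t_0)+\kappa(t-t_0)^2+q\cdot(s-s_0)+\tfrac12(s-s_0)^TB(s-s_0).
$$
For large $\kappa$, the maximum is then strict on a compact neighborhood ${\cal N}$ of $(t_0,s_0)$ in $[0,T)\times\cO$. Along a subsequence there are points $(t_j',s_j')\to(t_0,s_0)$ with $s_j'\in O$ and $v_j(t_j',s_j')\to\overline v(t_0,s_0)$. Let $\vartheta(s)=\sum_i\log s^i$, and choose $0<\eta_j\le\eps_j^2$ such that $\eta_j\vartheta(s_j')\to0$. With a corrector $U=\frac12\xi^TB\xi+w$ for $(\ell,s_0,B)$, define
$$
\phi_j(t,s)=\phi(t,s)+\eps_j^2w(\xi_j(s))-\eta_j\vartheta(s),\qquad \xi_j(s)=\frac{s-s_0+B^{-1}q}{\eps_j}.
$$
Since $\phi$ is quadratic, one has the exact identities
\begin{equation}\label{exact}
D\phi_j=\eps_jDU(\xi_j)-\eta_jD\vartheta,\qquad D^2\phi_j=D^2U(\xi_j)-\eta_jD^2\vartheta.
\end{equation}

On ${\cal N}$, the function $v_j-\phi_j$ tends to $-\infty$ as $s$ approaches $\partial O$. So it has a maximum point $(t_j,s_j)$ with $s_j\in O$. As $w$ is bounded and $\vartheta$ is bounded above on ${\cal N}$,
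$$
(v_j-\phi)(t_j,s_j)\ge(v_j-\phi)(t_j',s_j')-o(1).
$$
Strictness of the maximum now gives $(t_j,s_j)\to(t_0,s_0)$ and $v_j(t_j,s_j)\to\overline v(t_0,s_0)$. For large $j$, equation \eqref{pde} implies
\begin{equation}\label{test}
\partial_t\phi_j+rs_j\cdot D\phi_j-rv_j+\tfrac12\tr(a(s_j)D^2\phi_j)+F(t_j,s_j,D\phi_j)\ge0\quad\mbox{at }(t_j,s_j).
\end{equation}
The quantities $s\cdot D\vartheta$, $\tr(a(s)D^2\vartheta)$, $\|D\vartheta\|_s$ and $\|\zeta(s)\|_s$ do not depend on $s$, and $Dw$ is bounded. So the first three terms of \eqref{test} tend to $b+rs_0\cdot q-r\overline v(t_0,s_0)$, and
$$
\Big\|\frac{D\phi_j}{\eps_j}+\frac{\zeta(s_j)}{\gamma_j\eps_jh(t_j)}-DU(\xi_j)\Big\|_{s_j}\le C\Big(\frac{\eta_j}{\eps_j}+\frac1{\gamma_j\eps_j}\Big)\to0.
$$
By \eqref{dlip} and \eqref{exact}, the last two terms of \eqref{test} add up to $G_{\ell_j,s_j}[U](\xi_j(s_j))+o(1)$, where $\ell_j=\gamma_j\eps_j^2h(t_j)\to\ell$. But $G_{\ell_j,s_j}[U]$ tends uniformly to the constant $H(\ell,s_0,B)$. Hence
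$$
b+rs_0\cdot q-r\overline v(t_0,s_0)+H(\ell,s_0,B)\ge0,
$$
and taking the infimum over $B$ shows that $\overline v$ is a subsolution.

The same argument, with $B<D^2\phi(t_0,s_0)$ and the signs of $\kappa$ and $\eta_j$ reversed, shows that $\underline v$ is a supersolution. Lemma \ref{comp} yields $\overline v\le\underline v$. So $v^\lambda:=\overline v=\underline v$ is a viscosity solution, it is unique, and the convergence is uniform on bounded sets.

Finally, $F\le C\gamma_j\eps_j^2|s|^2$ is locally bounded uniformly in $j$. By the interior $L^p$ estimates, the gradients $Dv_j$ are locally bounded and equicontinuous on $[0,T)\times O$. So $Dv^\lambda$ exists and is their limit. The statements on prices and holdings follow from Proposition \ref{prop}.
\end{proof}

\begin{example}
Let $m=1$ and $r=0$, and consider a put with strike $K$. However far it is out of the money, its seller asks for a fixed minimum premium. Indeed, let
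$$
b(t)=\frac{K^2\Lambda(t)}{1+K\Lambda(t)},\qquad \Lambda(t)=\frac{\lambda|\sigma|^2}8\log(1+T-t).
$$
Then $-b'=\lambda h|\sigma|^2(K-b)^2/8\le H^+(\lambda h,s,0)$ for $s\ge K-b$. So $\max\{K-s,b(t)\}$ is a subsolution with terminal value $g=(K-s)^+$, and $v^\lambda(0,s)\ge b(0)>0$ for all $s$.

The buyer, on the other hand, pays exactly nothing once $s$ is large enough. Let $g=-(K-s)^+$, so that $v^\lambda\le0$ by \eqref{static}. Take $b_T>K$ and $\kappa=K/(b_T-K)^3$, and let $b$ now solve
$$
-b'=6\pi^2|\sigma|^2\kappa b^2/(\lambda h),\qquad b(T)=b_T.
$$
For large $b_T$ the product $\kappa b_T$ is small, so $b$ is finite on $[0,T]$. By \eqref{quad}, $-\kappa((b(t)-s)^+)^3$ is a subsolution, and it lies below $g$ at time $T$. Hence $v^\lambda(0,s)=0$ for $s\ge b(0)$.
\end{example}

\subsection{The extreme regimes}

Let $\hat g$ be the infimum of all affine functions that dominate $g$ on $\cO$. Then $e^{-rT}\hat g(e^{rT}S_0)$ is the cost of the cheapest buy-and-hold superhedge with divisible shares.

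\begin{theorem}
If $\lambda=0$, then $\Pi_j\to v^{BS}(0,S_0)$. If $\lambda=\infty$, then $\Pi_j\to e^{-rT}\hat g(e^{rT}S_0)$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop}. Let $\lambda=\infty$. Rounding up the slopes of an affine majorant of $g$ to multiples of $\eps_j$ and using \eqref{static} gives $\limsup\Pi_j\le e^{-rT}\hat g(e^{rT}S_0)$.

For the lower bound, we first show that for $s\in O$ and $A\in\Sy$,
\begin{equation}\label{large}
\liminf_{\ell\to\infty}H^-(\ell,s,A)\ge0,\qquad\mbox{and}\qquad\lim_{\ell\to\infty}H^-(\ell,s,A)=\infty\ \mbox{ unless }A\le0.
\end{equation}
Choose $\Gamma<0$ with $\Gamma\,{\rm Id}<A$ and $\kappa>0$ with $d^2(s,z)\ge\kappa\sum_ia^{ii}(s)\langle z^i\rangle^2$ for all $z$. Let $u$ solve \eqref{ode} with $\kappa\ell$ in place of $\ell$. Lemma \ref{basic}, applied to $U=\sum_iu(\xi^i)$, gives
$$
H^-(A)\ge H^+(\Gamma\,{\rm Id})\ge\tfrac12\tr(a(s))\Psi_{\kappa\ell}(\Gamma),
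$$
and the right side tends to $0$ by \eqref{quad}. If $A\le0$ fails, then $k^TAk>0$ for some $k\in\Z^m$. For large $M$, the resonant matrix $A'=-M({\rm Id}-kk^T/|k|^2)$ satisfies $A'<A$. So Theorem \ref{res}(b) gives
$$
H^-(A)\ge H^+(A')\ge\tau(A')+\tfrac\ell2\rho(A')^2\to\infty.
$$
This proves \eqref{large}.

Define $\underline v$ as in the proof of Theorem \ref{main}. It is bounded and dominates $v^{BS}$. For each finite $\lambda'$ and large $j$, replacing the prefactor $\gamma_j\eps_j^2$ of $F$ by $\lambda'$ makes $F$ smaller. So that proof shows that $\underline v$ is a supersolution of \eqref{lim} for every finite value of the parameter. Put
$$
V(t,y)=e^{r(T-t)}\underline v(t,e^{-r(T-t)}y).
$$
Then $V(T,\cdot)\ge g$, and by \eqref{large},
\begin{equation}\label{conc}
\partial_t\phi\le0\quad\mbox{and}\quad D^2\phi\le0\quad\mbox{at every local minimum of $V-\phi$ in $[0,T)\times O$.}
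\end{equation}

Suppose that $V(0,y_0)<g(y_0)-2\eta T$ for some $y_0\in O$ and $\eta>0$. For large $M$, the function $V-\eta t+M|y-y_0|^2$ attains its minimum at a point with $y$ close to $y_0$ and hence $t<T$. This contradicts \eqref{conc}. So $V(0,\cdot)\ge g$ on $O$.

Suppose next that $V(0,\cdot)$ is not concave on $O$. After changing coordinates affinely and subtracting an affine function, we may assume that $V(0,\pm e_1)=0$ and that $V(0,y_0)<-\eta<0$ at a point $y_0$ of the segment $[-e_1,e_1]$. Minimize
$$
V(t,y)+\eta\big(1-(y^1)^2\big)+M\Big(t+\sum_{i\ge2}(y^i)^2\Big)
$$
over $t\le T/2$ and a thin closed cylinder with this segment as its axis. As $M\to\infty$, the minimum points accumulate on $\{0\}\times[-e_1,e_1]$. By lower semicontinuity they stay away from the end points. So for large $M$ they are local minima, and this again contradicts \eqref{conc}.

Thus $V(0,\cdot)$ is a concave majorant of $g$ on $O$. Its supporting affine functions dominate $g$ on $\cO$, so $V(0,\cdot)\ge\hat g$ on $O$. Therefore $\liminf\Pi_j\ge\underline v(0,S_0)\ge e^{-rT}\hat g(e^{rT}S_0)$.
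\end{proof}

\section{Conclusion}
\label{sec:con}

For bounded continuous European claims in a Black--Scholes market, the effect of small lots on an exponential investor is governed by the product $\gamma\eps^2$. Equivalently, if an investor with fixed risk aversion $\gamma_0$ sells $M$ claims and trades in lots of $L$ shares, dividing all amounts by $M$ shows that the price per claim is $\Pi^{L/M,\gamma_0M}$. The critical lot size is then of order $\sqrt M$. Intermediate consumption enters the limit only through the factor $h(t)$ in \eqref{lim}.

Positivity of prices is used in Lemma \ref{comp}, whose proof needs a strictly concave function tending to infinity. There is no such function on $\R^m$. In the Bachelier model with one stock, unit volatility and $r=\theta=0$, the analogue of \eqref{pde} has the solutions $qs+\frac12\gamma\eps^2\langle q/\eps\rangle^2\int_t^Th(u)du$, which in general do not converge in the critical regime. A limit theorem for that model would therefore need conditions at infinity and a different uniqueness argument.

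Theorem \ref{res} bounds the jump at every resonant matrix, but proves that it is positive only for small semidefinite ones. We have not determined which other resonant matrices carry a jump, nor the behavior of $H^\pm(\kappa A)$ as $\kappa\downarrow0$ for indefinite $A$. Our proofs also give no rate of convergence and do not cover path-dependent claims.

\begin{thebibliography}{99}

\bibitem{ARS} M. Anthropelos, S. Robertson and K. Spiliopoulos (2017). The pricing of contingent claims and optimal positions in asymptotically complete markets. Ann. Appl. Probab. 27, 1778--1830.

\bibitem{AL} M. Arisawa and P.-L. Lions (1998). On ergodic stochastic control. Comm. Partial Differential Equations 23, 2187--2217.

\bibitem{BP} G. Barles and B. Perthame (1987). Discontinuous solutions of deterministic optimal stopping time problems. RAIRO Mod\'el. Math. Anal. Num\'er. 21, 557--579.

\bibitem{BS} G. Barles and H. M. Soner (1998). Option pricing with transaction costs and a nonlinear Black--Scholes equation. Finance Stoch. 2, 369--397.

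\bibitem{CDN} A. Cesaroni, N. Dirr and M. Novaga (2017). Homogenization of a semilinear heat equation. J. \'Ec. polytech. Math. 4, 633--660.

\bibitem{CH} P. Cheridito and Y. Hu (2011). Optimal consumption and investment in incomplete markets with general constraints. Stoch. Dyn. 11, 283--299. arXiv:1010.0080.

\bibitem{CD} A. Cohen and Y. Dolinsky (2022). A scaling limit for utility indifference prices in the discretised Bachelier model. Finance Stoch. 26, 335--358.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27, 1--67.

\bibitem{DZ} Y. Dolinsky and X. Zhang (2026). Scaling limits for exponential hedging in trinomial models. arXiv:2603.28948.

\bibitem{E} L. C. Evans (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. Proc. Roy. Soc. Edinburgh Sect. A 111, 359--375.

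\bibitem{FK} W. M. Feldman and I. C. Kim (2017). Continuity and discontinuity of the boundary layer tail. Ann. Sci. \'Ec. Norm. Sup\'er. 50, 1017--1064.

\bibitem{GK} S. Gerhold and P. Kr\"uhner (2018). Dynamic trading under integer constraints. Finance Stoch. 22, 919--957.

\bibitem{GT} D. Gilbarg and N. S. Trudinger (2001). Elliptic Partial Differential Equations of Second Order. Springer.

\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller (2005). Utility maximization in incomplete markets. Ann. Appl. Probab. 15, 1691--1712.

\bibitem{I} H. Ishii (2000). Almost periodic homogenization of Hamilton--Jacobi equations. In: International Conference on Differential Equations (Berlin, 1999), World Scientific, 600--605.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva (1968). Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society.

\end{thebibliography}

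\end{document}
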